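# The Price of Derandomizing PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayesian bound certifies a randomized classifier, and a disintegrated bound certifies one random draw of it. We study what it costs to remove this last draw. For every hypothesis set with a binary loss, the optimal cost is an additive term $\ln d$ next to the KL divergence, up to $O(\ln m+\ln\ln d)$, where $d$ is the dual VC dimension and $m$ is the sample size. A uniform convergence bound attains this cost for all posteriors at once, and no deterministic algorithm does better at all confidence levels. For ReLU networks, this gives a derandomization without margin or smoothness assumptions, at a cost logarithmic in the network size. We also show that some dependence on the dimension is unavoidable at fixed confidence, even for isotropic Gaussian posteriors.

## 1 Introduction

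PAC-Bayesian theory (McAllester, 1998; Seeger, 2002) bounds the average risk of a *posterior* distribution over hypotheses through its divergence from a *prior*. The size of the hypothesis set plays no role, which makes the theory attractive for large models. A deployed model, however, is usually a single hypothesis, so the bound has to be *derandomized*.

For linear classifiers with a Gaussian posterior, the mean has at most twice the average risk (Langford and Shawe-Taylor, 2002). For neural networks, the usual derandomizations rely on margins, noise resilience or smoothness (Neyshabur et al., 2018; Nagarajan and Kolter, 2019; Biggs and Guedj, 2022; Lemire Paquin et al., 2026).

*Disintegrated* bounds need none of these assumptions, because they certify one hypothesis drawn from the posterior (Catoni, 2007; Blanchard and Fleuret, 2007; Rivasplata et al., 2020). Viallard et al. (2021) turned them into learning algorithms for neural networks. They called for a general derandomization framework and pointed out that the remaining draw is a drawback, since a uniform convergence bound covers every hypothesis, including its own minimizer. They asked when a disintegrated bound can be better than a uniform one.

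In this paper, we show that one quantity governs both questions: the dual VC dimension $d$ of the loss class. Our contribution has three parts.

*(i)* For every prior, there is a uniform convergence bound whose minimizer matches the PAC-Bayesian bound of every posterior, at the cost of adding $\ln d$ and lower-order terms to the divergence (Theorem 1).

*(ii)* The term $\ln d$ is optimal for every hypothesis set, including its leading constant (Theorem 2). Uniform convergence bounds must pay it at every confidence level. Arbitrary deterministic algorithms must pay it at some confidence level.

*(iii)* At a fixed confidence level, no deterministic algorithm has a dimension-free cost (Theorem 3). This failure occurs in standard models. A Gaussian draw of a small ReLU network can have zero risk on a task where a deterministic training algorithm stays at chance level (Theorem 5). For linear classifiers, no deterministic algorithm has a dimension-free guarantee that improves on the classical factor two (Theorem 6). The dimensions used in this part are astronomically large, and we do not determine the exact cost for arbitrary algorithms at fixed confidence.

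Section 2 fixes the notations and recalls the bounds we compare. Section 3 states the general theorems, and Section 4 specializes them to neural networks and linear classifiers. Section 5 treats real-valued losses, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Setting and basics

### 2.1 General notations

The example space $\mathcal Z$ and the hypothesis set $\mathcal H$ are standard Borel spaces. Until Section 5, the loss $\ell:\mathcal H\times\mathcal Z\to\{0,1\}$ is binary and Borel. For a distribution $\mathcal D$ on $\mathcal Z$ and a sample $\mathcal S=(z_1,\dots,z_m)$, we write
$$R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad R_{\mathcal S}(h)=\frac1m\sum_{i=1}^m\ell(h,z_i).$$
Their averages over $h\sim\mathcal Q$ are $R_{\mathcal D}(\mathcal Q)$ and $R_{\mathcal S}(\mathcal Q)$. We set $[N]=\{1,\dots,N\}$.

Let $\mathrm{kl}(q\|p)$ be the KL divergence between Bernoulli distributions, and let
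$$\mathrm{kl}^{-1}(q\,|\,\psi)=\sup\{p\in[q,1]:\mathrm{kl}(q\|p)\le\psi\}.$$
This function is nondecreasing in each argument, and it is jointly concave because $\mathrm{kl}$ is jointly convex. It satisfies $\mathrm{kl}^{-1}(0\,|\,\psi)=1-e^{-\psi}$.

The *dual VC dimension* $d$ is the supremum of the integers $N$ for which there are hypotheses $h_1,\dots,h_N$ and examples $(z_T)_{T\subseteq[N]}$ with
$$\ell(h_a,z_T)=1\iff a\in T.\tag{1}$$
It is finite exactly when the loss class has finite VC dimension (Assouad, 1983).

### 2.2 Uniform convergence bounds

Fix $m$ and $\delta\in(0,1)$. A *uniform convergence bound* is a function $\Gamma:\mathcal H\times[0,1]\to[0,1]$ such that, for every $\mathcal D$,
$$\mathbb P_{\mathcal S\sim\mathcal D^m}\Big[\forall h\in\mathcal H,\ R_{\mathcal D}(h)\le\Gamma\big(h,R_{\mathcal S}(h)\big)\Big]\ge1-\delta.\tag{2}$$
Since $\Gamma$ may depend on $h$, this covers VC bounds, Occam bounds and structural risk minimization.

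### 2.3 PAC-Bayesian and disintegrated bounds

Given a prior $\mathcal P$ and a number $\Lambda\ge0$, define
$$B_\Lambda(\mathcal Q,\mathcal S)=\mathrm{kl}^{-1}\!\left(R_{\mathcal S}(\mathcal Q)\,\middle|\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\Lambda+\ln\frac1\delta}{m}\right).$$
With probability at least $1-\delta$, every posterior satisfies $R_{\mathcal D}(\mathcal Q)\le B_\Lambda(\mathcal Q,\mathcal S)$ for $\Lambda=\ln(2\sqrt m)$ (Seeger, 2002; Maurer, 2004).

For a learned posterior $\mathcal Q_{\mathcal S}$, Viallard et al. (2021) show that, with probability at least $1-\delta$ over $\mathcal S$ and $h\sim\mathcal Q_{\mathcal S}$,
$$\mathrm{kl}\big(R_{\mathcal S}(h)\|R_{\mathcal D}(h)\big)\le\frac1m\left[D_2(\mathcal Q_{\mathcal S}\|\mathcal P)+\ln\frac{16\sqrt m}{\delta^3}\right],\tag{3}$$
where $D_2$ is the Rényi divergence of order two. Neither bound involves a dimension.

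## 3 Derandomized PAC-Bayesian theorems

### 3.1 Form of a derandomized bound

We ask a deterministic algorithm to match the best PAC-Bayesian bound
$$B^*_\Lambda(\mathcal S)=\inf\{B_\Lambda(\mathcal Q,\mathcal S):\mathrm{KL}(\mathcal Q\|\mathcal P)\le m\}.$$
The restriction on the divergence only discards bounds larger than $1-1/e$.

The *deterministic price* $\Lambda_{\rm det}(m,\delta)$ is the infimum of the $\Lambda\ge 0$ with the following property. For any prior $\mathcal P$ and any Borel set $\mathcal H_0$ with $\mathcal P(\mathcal H_0)=1$, some measurable $A:\mathcal Z^m\to\mathcal H_0$ satisfies
$$\forall\mathcal D,\qquad\mathbb P_{\mathcal S\sim\mathcal D^m}\Big[R_{\mathcal D}(A(\mathcal S))\le B^*_\Lambda(\mathcal S)\Big]\ge1-\delta.\tag{4}$$
The *uniform price* $\Lambda_{\rm unif}(m,\delta)$ is defined in the same way, but we require a uniform convergence bound $\Gamma$ such that
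$$\forall\mathcal S,\qquad\Gamma\big(A(\mathcal S),R_{\mathcal S}(A(\mathcal S))\big)\le B^*_\Lambda(\mathcal S).\tag{5}$$
Equations (2) and (5) imply (4), so $\Lambda_{\rm det}\le\Lambda_{\rm unif}$.

The set $\mathcal H_0$ confines the algorithm to hypotheses that a posterior could produce. The lower bounds of Section 4 do not use this restriction.

Note that $A$ is fixed before $\mathcal D$. Freezing the seed of a randomized algorithm does not give (4), because the seeds that perform well depend on $\mathcal D$.

### 3.2 The price of derandomization

#### 3.2.1 A uniform bound that matches every posterior

**Theorem 1 (General Derandomized PAC-Bayes Bound).** *Assume $1\le d<\infty$. For any prior $\mathcal P$, any Borel set $\mathcal H_0$ with $\mathcal P(\mathcal H_0)=1$, any $m$ and any $\delta\in(0,1)$, there are a uniform convergence bound $\Gamma$ and a measurable $A:\mathcal Z^m\to\mathcal H_0$ with the following property. For every sample $\mathcal S$ and every posterior $\mathcal Q$, the hypothesis $h=A(\mathcal S)$ satisfies*
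$$\Gamma\big(h,R_{\mathcal S}(h)\big)\le\mathrm{kl}^{-1}\!\left(R_{\mathcal S}(\mathcal Q)\,\middle|\,\frac1m\left[K+3\ln(1+K)+\ln\frac{460\,d\,m\log_2(6m)}{\delta}\right]\right),$$
*where $K=\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(m+1)$.*

The function $\Gamma$ is an Occam bound on a countable set of hypotheses fixed in advance. The dimension enters only through its logarithm.

#### 3.2.2 Our main contribution: the optimal price

**Theorem 2 (Price of Derandomization).** *For any hypothesis set and binary loss with $2\le d<\infty$, and for any $m\ge1$, the following hold.*

*(i) For any $\delta\in(0,\frac12]$,*
$$\ln d-3\ \le\ \Lambda_{\rm unif}(m,\delta)\ \le\ \ln d+6\ln m+12.$$

*(ii) For arbitrary deterministic algorithms,*
$$\ln d-\ln\ln d-4\ \le\ \sup_{0<\delta\le1/2}\Lambda_{\rm det}(m,\delta)\ \le\ \ln d+6\ln m+12.$$

*Proof sketch (see Appendix B for details).* The upper bounds follow from Theorem 1. For the lower bounds, we take the uniform prior on hypotheses satisfying (1).

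A uniform bound must favor more than half of these hypotheses, since otherwise one example rules out all the favored ones. Making their errors independent then forces the cost of a union bound.

For an arbitrary algorithm, Brouwer's theorem gives a distribution on hypotheses that the algorithm reproduces when its input is built from that same distribution. From it we extract about $d/\ln d$ examples such that training on any one of them produces an error on all the others. ∎

Part (i) answers the question of Viallard et al. (2021). In the worst case over priors, the draw saves $\ln d$ nats over the best uniform convergence bound, up to $O(\ln m)$. Part (ii) shows that no other deterministic method can reproduce the PAC-Bayesian bound more cheaply for all $\delta$. Its lower bound uses a very small $\delta$, roughly $d^{-(m-1)}$. Section 3.2.4 treats a fixed $\delta$.

#### 3.2.3 Comparison with earlier work

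Describing a posterior draw by its index in a random list of prior draws is a known device (Blum and Langford, 2003; Havasi et al., 2019). Theorem 1 makes one list work for all samples and posteriors, in the manner of Newman (1991).

The closest result we know is due to Beimel et al. (2013). In private learning on a finite domain $\mathcal X$, they replace a random representation of a concept class by a deterministic one, at an additive cost of order $\ln\ln|\mathcal X|$. The use of the dual VC dimension to sparsify a mixture of hypotheses comes from Moran and Yehudayoff (2016). To our knowledge, the cost of derandomizing the PAC-Bayesian bound had not been identified, and no matching lower bound was known.

Livni and Moran (2020) study the opposite comparison. They show that PAC-Bayesian bounds can fail on a class where uniform convergence holds.

#### 3.2.4 Arbitrary algorithms at a fixed confidence

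An *algorithm with $b$ random bits* is any map of the sample and of a seed in $\{0,1\}^b$. Its *outputs under $\mathcal D$* are its values over all seeds and all samples from the support of $\mathcal D$.

**Theorem 3 (No Dimension-Free Derandomization).** *For any $m\ge1$, $b\ge0$ and $\varepsilon\in(0,\frac12)$, there is an $N$ such that the following holds whenever $d\ge N$. There is a prior $\mathcal P$, uniform on $N$ hypotheses, such that for any algorithm with $b$ random bits and values among these hypotheses, some finitely supported $\mathcal D$ satisfies:*

1. *$\mathbb E_{h\sim\mathcal P}\,\ell(h,z)\le\varepsilon$ for every $z$ in the support of $\mathcal D$;*
2. *every output $h$ under $\mathcal D$ has $R_{\mathcal D}(h)\ge1-\varepsilon$.*

*In particular, $\Lambda_{\rm det}(m,\delta)\ge m\,\mathrm{kl}(\varepsilon\|1-\varepsilon)-\ln\frac1\delta$ for every $\delta\in(0,1)$.*

Together with Theorem 1, this shows that for every $m$ and $\delta$, **the deterministic price is finite if and only if the loss class has finite VC dimension.**

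For $b=0$ and fixed $\varepsilon$, our $N$ is a tower of exponentials of height $O(m)$. The proof adapts the induction that Alon et al. (2023, Lemma 3.3) use for Levine's hat problem. Randomized and deterministic learners have been separated in other models, such as online learning with set-valued feedback (Raman et al., 2023) and proper learning from positive examples (Ben-David et al., 2026).

## 4 The derandomization in action

### 4.1 Specialization to neural networks

We consider binary classification on $\mathbb R^n$ with the 0-1 loss. In a *ReLU network with $U$ hidden units*, each unit applies $t\mapsto\max(t,0)$ to an affine function of the input and of earlier units. The network predicts $+1$ if a final affine function is positive, and $-1$ otherwise. The depth and the weights are unrestricted.

**Corollary 4.** *For any ReLU architecture with $n$ inputs and $U\ge1$ hidden units, we have $d\le5nU\log_2(6n)$. Hence, for any $m$ and $\delta$,*
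$$\Lambda_{\rm unif}(m,\delta)\le\ln(nU)+\ln\ln(6n)+6\ln m+14.$$

For example, take $n=3072$, $U=2\cdot10^5$, $m=25000$ and a divergence of $10$. Theorem 1 then adds about $63$ to the divergence, before division by $m$. A fully connected architecture can represent the sign of each coordinate, so $d\ge n$, and Theorem 2 shows that the term $\ln n$ is needed for some prior.

The next theorem shows that the dimension also matters for the isotropic Gaussian distributions used by Viallard et al. (2021). The algorithm may even return a much larger network than the one being sampled.

**Theorem 5 (Gaussian Networks).** *For any $m\ge1$, $b\ge0$, $U\ge0$, $\sigma>0$ and $\varepsilon\in(0,\frac12)$, there are an input dimension $n$ and a distribution $\mathcal P=\mathcal N(\mathbf v,\sigma^2\mathbf I)$ on the parameters of a one-hidden-layer ReLU network of width $O(\ln\frac m\varepsilon)$ with the following property. For any algorithm with $b$ random bits that returns ReLU networks with at most $U$ hidden units, some finitely supported $\mathcal D$ satisfies:*

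1. *$\mathbb P_{h\sim\mathcal P}[R_{\mathcal D}(h)=0]\ge1-\varepsilon$;*
2. *every output $h$ under $\mathcal D$ has $R_{\mathcal D}(h)\ge\frac12-\varepsilon$.*

With $\mathcal Q_{\mathcal S}=\mathcal P$, Equation (3) certifies such a zero-risk draw at level $\frac1m\ln\frac{16\sqrt m}{\delta^3}$. The deterministic algorithm stays near chance level. The theorem covers gradient descent with a fixed seed, and distillation of the posterior into any network of bounded size.

The task is to distinguish a scaled basis vector from an average of many such vectors. Random hidden units detect the difference in norm, as in Johnson and Lindenstrauss (1984).

### 4.2 A note about linear classifiers

For a Gaussian posterior $\mathcal Q$ on linear classifiers, the mean has risk at most $2R_{\mathcal D}(\mathcal Q)$ (Langford and Shawe-Taylor, 2002). One might hope to reduce this factor by using the sample to choose a better classifier. Theorem 1 does so at a cost logarithmic in the dimension. Without a dependence on the dimension, it is impossible.

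**Theorem 6 (Optimality of the Factor Two).** *For any $m\ge1$, $b\ge0$, $p\in(0,\frac14]$ and $\varepsilon\in(0,\frac12)$, there is an isotropic Gaussian $\mathcal P$ on homogeneous linear classifiers, in some finite dimension, with the following property. For any algorithm with $b$ random bits that returns linear classifiers, some finitely supported $\mathcal D$ has $R_{\mathcal D}(\mathcal P)\le p+\varepsilon$, while every output under $\mathcal D$ has risk at least $2p-\varepsilon$.*

## 5 Toward real-valued losses

For a loss with values in $[0,1]$, uniform convergence can fail by an intermediate amount. We show that derandomization fails by exactly the same amount.

Examples $z_1,\dots,z_k$ are *$\gamma$-shattered* if there are thresholds $r_i$ such that, for every $I\subseteq[k]$, some $h$ has $\ell(h,z_i)\ge r_i+\frac\gamma2$ for $i\in I$ and $\ell(h,z_i)\le r_i-\frac\gamma2$ for $i\notin I$. Let $\gamma^*$ be the infimum of the $\gamma>0$ for which $\gamma$-shattered sets have bounded size.

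Aiyer et al. (2026, Theorem 1) identify $\gamma^*$ as the limiting uniform convergence gap. For $\gamma>0$, they show that $\gamma\ge\gamma^*$ is equivalent to the following statement: for every $\eta>0$, all large enough $m$ and all $\mathcal D$, with probability at least $1-\eta$,
$$\sup_{h\in\mathcal H}|R_{\mathcal D}(h)-R_{\mathcal S}(h)|\le\gamma+\eta.\tag{6}$$

We compare $\gamma^*$ with the excess risk of the best deterministic algorithm over a draw from the prior:
$$\Delta_m=\sup_{\mathcal P}\ \inf_{A}\ \sup_{\mathcal D}\ \Big[\mathbb E_{\mathcal S\sim\mathcal D^m}R_{\mathcal D}(A(\mathcal S))-R_{\mathcal D}(\mathcal P)\Big].$$
Here $\mathcal P$ is finitely supported, and $A$ is a measurable map from $\mathcal Z^m$ to its support.

**Theorem 7 (Derandomization Gap).** *For any hypothesis set and any Borel loss with values in $[0,1]$, we have $\Delta_m\ge\gamma^*$ for every $m$, and $\lim_{m\to\infty}\Delta_m=\gamma^*$.*

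In this worst-case limit, no deterministic algorithm improves on empirical risk minimization analyzed by uniform convergence.

## 6 Conclusion and future works

The draw in a disintegrated bound is worth about $\ln d$ nats. For networks of realistic size this is small, so a uniform convergence bound can be almost as tight as a PAC-Bayesian one. When uniform convergence fails, no finite cost replaces the draw.

Two questions remain open. First, we have not determined $\Lambda_{\rm det}(m,\delta)$ for a fixed $\delta$. In the task of Theorem 3, our results place the number of examples that a deterministic algorithm needs between $\Omega(\log^*d)$ and $O(\ln d)$, where $\log^*$ is the iterated logarithm. Second, the algorithm of Theorem 1 searches lists that are exponentially long in the divergence. An efficient construction with the same cost would give deterministic self-bounding algorithms for neural networks.

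## Appendix

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves Corollary 4, Appendix E proves Theorems 5 and 6, and Appendix F proves Theorem 7.

### A Proof of Theorem 1

We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) in the following form. Consider a Borel-parametrized family of sets with VC dimension at most $v$, where $v\ge1$, and let $\eta\in(0,1)$. With positive probability, $\lceil\frac{8v}\eta\log_2\frac{13}\eta\rceil$ independent draws from $\mathcal P$ meet every set of the family whose $\mathcal P$-measure exceeds $\eta$.

**Lemma 8.** *The family of sets $\{h:R_{\mathcal S}(h)=r\}$, for $\mathcal S\in\mathcal Z^m$ and $r\in\{0,\frac1m,\dots,1\}$, has VC dimension at most $v=2dm\log_2(6m)$.*

*Proof.* Suppose that $k\ge d$ hypotheses are shattered. By Sauer's lemma, the examples induce at most $(ek/d)^d$ loss vectors on them. The trace of a set of the family is determined by $r$ and by $m$ such vectors. Hence $2^k\le(m+1)(ek/d)^{dm}$.

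With $u=k/(dm)$, this gives $2^u\le2emu\le6mu$. If $u\ge4$, then $u\le2^{u/2}$, so $u\le2\log_2(6m)$. The last inequality also holds when $u<4$. ∎

*Proof of Theorem 1.*

**The bound.** For each integer $j\ge1$, the ε-net theorem gives a finite set $C_j\subseteq\mathcal H_0$ that meets every set of Lemma 8 with measure above $e^{-j}$. Its size satisfies
$$|C_j|\le\lceil8ve^j\log_2(13e^j)\rceil\le42\,vje^j.$$
Define
$$\pi(h)=\sum_{j\ge1}\frac{\mathbf 1[h\in C_j]}{j(j+1)|C_j|},\qquad\Gamma(h,r)=\mathrm{kl}^{-1}\!\left(r\,\middle|\,\frac1m\ln\frac1{\pi(h)\delta}\right),$$
with $\Gamma(h,r)=1$ when $\pi(h)=0$. By Chernoff's bound, a fixed $h$ has $R_{\mathcal D}(h)>\Gamma(h,R_{\mathcal S}(h))$ with probability at most $\pi(h)\delta$. Since $\sum_h\pi(h)=1$, Equation (2) holds.

**The algorithm.** Fix $\mathcal S$, and let $p$ be the law of $R_{\mathcal S}(h)$ for $h\sim\mathcal P$. For each $r$ with $p(r)>0$, set $x_r=\ln\frac1{p(r)}$ and $j=\lfloor x_r\rfloor+1$. Since $p(r)>e^{-j}$, the set $C_j$ contains a hypothesis of empirical risk $r$. Let $h_r$ be the first one in a fixed ordering. Then
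$$\ln\frac1{\pi(h_r)}\le\ln(84\,vj^3e^j)\le\varphi(x_r),$$
where
$$\varphi(x)=x+3\ln(1+x)+\ln\big(460\,dm\log_2(6m)\big).$$
Let $A(\mathcal S)$ be the $h_r$ that minimizes $\Gamma(h_r,r)$, with ties broken by the smallest $r$. This map is measurable because each $p(r)$ is a Borel function of $\mathcal S$.

**The comparison.** We may assume $\mathrm{KL}(\mathcal Q\|\mathcal P)<\infty$. Let $q$ be the law of $R_{\mathcal S}(h)$ for $h\sim\mathcal Q$, so that $q(r)>0$ implies $p(r)>0$. The entropy of $q$ is at most $\ln(m+1)$. By the data-processing inequality,
$$\sum_rq(r)x_r=\mathrm{KL}(q\|p)+\sum_rq(r)\ln\frac1{q(r)}\le K.$$
Both $\varphi$ and $\mathrm{kl}^{-1}$ are concave and nondecreasing, so Jensen's inequality gives
$$\min_r\Gamma(h_r,r)\le\sum_rq(r)\,\mathrm{kl}^{-1}\!\left(r\,\middle|\,\frac{\varphi(x_r)+\ln\frac1\delta}m\right)\le\mathrm{kl}^{-1}\!\left(R_{\mathcal S}(\mathcal Q)\,\middle|\,\frac{\varphi(K)+\ln\frac1\delta}m\right).$$
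This is the claimed inequality. ∎

### B Proof of Theorem 2

We first prove the combinatorial lemma behind part (ii). The existence of two sets as in the lemma is closely related to the fact that tournaments have dominating sets of logarithmic size (Erdős, 1963). We need almost linearly many.

**Lemma 9.** *Let $N\ge2$, $q=\lceil\ln N\rceil$ and $L=\lceil N/(2eq)\rceil$. Let $f$ map the subsets of $[N]$ of size at most $N/2$ to $[N]$. Then there are such subsets $T_1,\dots,T_L$ with $f(T_i)\in T_j$ whenever $i\ne j$.*

*Proof.* Let $s$ be the largest integer with $qs\le N/2$, so that $s+1>N/(2q)$. For a distribution $\nu$ on $[N]$, a *block* is the set formed by $s$ independent draws from $\nu$.

Let $F(\nu)$ be the law of $f(T)$, where $T$ is the union of $q$ independent blocks. The map $F$ is polynomial and sends the simplex to itself. By Brouwer's theorem, there is a $\nu$ with $F(\nu)=\nu$.

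Say that $a\in[N]$ *accepts* a set $B$ if $B\subseteq T$ for some $T$ with $f(T)=a$. Let $p_a$ be the probability that $a$ accepts a block. If $f$ maps a union of $q$ blocks to $a$, then $a$ accepts each of them. By independence,
$$\nu(a)=F(\nu)(a)\le p_a^{\,q}.$$
Convexity then gives
$$\sum_a\nu(a)p_a\ \ge\ \sum_a\nu(a)^{1+1/q}\ \ge\ N^{-1/q}\ \ge\ \frac1e.$$

Now draw $a_0,\dots,a_s$ independently from $\nu$, and call an index $j$ *good* if $a_j$ accepts $\{a_i:i\ne j\}$. Each index is good with probability at least $1/e$. Some outcome therefore has at least $(s+1)/e$ good indices, and hence at least $L$.

For each good $j$, choose $T_j\supseteq\{a_i:i\ne j\}$ with $f(T_j)=a_j$. Any $L$ of these sets satisfy the claim. ∎

*Proof of Theorem 2.*

**Upper bounds.** If $\mathrm{KL}(\mathcal Q\|\mathcal P)\le m$, then $1+K\le3m$. We also have $m+1\le2m$ and $\log_2(6m)\le3m$. Theorem 1 therefore gives (5) with
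$$\Lambda=\ln\big(2m\cdot(3m)^3\cdot460\,dm\cdot3m\big)\le\ln d+6\ln m+12.$$
This holds for all $d\ge1$ and $\delta\in(0,1)$.

**Setup for the lower bounds.** Let $N=d$, and take $h_a$ and $z_T$ as in (1). Let $\mathcal P$ be uniform on $\mathcal H_0=\{h_1,\dots,h_N\}$, and suppose that $A$ satisfies (4).

For $|T|\le N/2$, let $\mathcal S_T=(z_T,\dots,z_T)$ and write $A(\mathcal S_T)=h_{f(T)}$. The uniform posterior on $\{h_a:a\notin T\}$ has zero empirical risk on $\mathcal S_T$ and divergence at most $\ln2\le m$. Hence
$$B^*_\Lambda(\mathcal S_T)\le\beta:=1-\left(\tfrac12\delta e^{-\Lambda}\right)^{1/m}<1.\tag{7}$$
Applying (4) to the point mass at $z_T$ shows that $f(T)\notin T$.

**Lower bound in (i).** Suppose that (5) also holds, and let $G=\{a:\Gamma(h_a,0)\le\beta\}$. By (5) and (7), we have $f(T)\in G\setminus T$ whenever $|T|\le N/2$. Thus $|G|>N/2$.

Fix $p\in(\beta,1)$. Let $\mathcal D$ be the law of $z_T$, where $T$ contains each element independently with probability $p$. Every $h_a$ has risk $p$. The events $R_{\mathcal S}(h_a)=0$ are independent, and each has probability $(1-p)^m$. For $a\in G$, such an event violates the inequality in (2). Since $\delta\le\frac12$,
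$$e^{-2\delta}\le1-\delta\le\exp\!\big(-\tfrac N2(1-p)^m\big).$$
Letting $p$ decrease to $\beta$ gives $\frac N4\delta e^{-\Lambda}\le2\delta$. Hence $\Lambda\ge\ln(N/8)\ge\ln d-3$.

**Lower bound in (ii).** Take $L$ as in Lemma 9 and set $\delta=\frac12L^{1-m}$. This value depends only on $N$ and $m$. Apply the lemma to $f$. The resulting sets are distinct, because $f(T_i)\in T_j\setminus T_i$ for $i\neq j$.

Let $\mathcal D$ be uniform on $z_{T_1},\dots,z_{T_L}$. With probability $L^{1-m}>\delta$, the sample equals some $\mathcal S_{T_i}$, and the output then has risk exactly $1-1/L$. Equations (4) and (7) force $1-1/L\le\beta$, that is,
$$L^{-m}\ge\tfrac12\delta e^{-\Lambda}=\tfrac14L^{1-m}e^{-\Lambda}.$$
So $\Lambda\ge\ln(L/4)$. Since $\lceil\ln N\rceil\le2\ln N$, we obtain
$$\Lambda\ge\ln\frac N{16e\ln N}\ge\ln d-\ln\ln d-4.\qquad∎$$

### C Proof of Theorem 3

We construct examples, each of which causes an error for every hypothesis that the algorithm can learn from the others. The next lemma resolves this circular requirement, by the induction of Alon et al. (2023).

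Consider a set $\Omega$ and a relation "$\omega$ *defeats* $h$". An element defeats a set of hypotheses if it defeats each member.

**Lemma 10.** *Let $g_1,\dots,g_M$ be positive integers, and let $\Omega_1,\dots,\Omega_M\subseteq\Omega$ be finite, with $g_{k+1}\ge g_k|\Omega_k|$ for $k<M$. Assume that every set of at most $g_k$ hypotheses is defeated by some element of $\Omega_k$.*

*For each $k$, let $W_k$ assign a set of at most $g_1$ hypotheses to each tuple $(\omega_j)_{j\ne k}$. Then there are $\omega_1,\dots,\omega_M$ such that $\omega_k$ defeats $W_k((\omega_j)_{j\ne k})$ for every $k$.*

*Proof.* The case $M=1$ is the assumption. Let $M>1$. For $k\ge2$, let $W_k'$ be the union of the sets $W_k$ over all choices of $\omega_1\in\Omega_1$. It depends on neither $\omega_1$ nor $\omega_k$, and it has at most $g_2$ elements.

By induction, there are $\omega_2,\dots,\omega_M$ such that each $\omega_k$ defeats $W'_k$. Choose $\omega_1\in\Omega_1$ that defeats $W_1(\omega_2,\dots,\omega_M)$. The other requirements hold because $W_k\subseteq W_k'$. ∎

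**Lemma 11.** *For any $m$, $b$ and $\varepsilon\in(0,1)$, there is an $N$ with the following property. Let $\Omega$ be the family of subsets of $[N]$ of size at most $\varepsilon N$. For any $A:\Omega^m\times\{0,1\}^b\to[N]$, there is a distribution $\mathcal D$ on $\Omega$ such that every output $a$ under $\mathcal D$ satisfies $\mathbb P_{T\sim\mathcal D}[a\in T]\ge1-\varepsilon$.*

*Proof.* Set $M=\lceil m/\varepsilon\rceil$ and $r=\lceil2/\varepsilon\rceil$, and define
$$g_1=2^bM^m,\qquad g_{k+1}=g_k2^{rg_k},\qquad N=rg_M.$$
Say that $T$ defeats $a$ if $a\in T$.

For each $k$, split $[N]$ into $rg_k$ parts of size at most $2N/(rg_k)$. Let $\Omega_k$ consist of the unions of $g_k$ parts. These unions have size at most $\varepsilon N$, and there are at most $2^{rg_k}$ of them. Any $g_k$ elements of $[N]$ lie in one such union.

Let $W_k((T_j)_{j\ne k})$ be the set of values of $A$ over all seeds and all samples formed from the $T_j$ with $j\ne k$. It has at most $g_1$ elements. Lemma 10 gives $T_1,\dots,T_M$ with $W_k\subseteq T_k$ for every $k$.

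Let $\mathcal D$ be the law of $T_k$ for a uniform $k\in[M]$. Any sample from its support can be written using at most $m$ indices, and the output belongs to $T_k$ for every unused index $k$. Hence $\mathbb P_{T\sim\mathcal D}[a\in T]\ge1-m/M\ge1-\varepsilon$. ∎

*Proof of Theorem 3.* Take $N$ from Lemma 11, and take $h_a$ and $z_T$ as in (1). Let $\mathcal P$ be uniform on the $h_a$. Identifying $z_T$ with $T$ and $h_a$ with $a$, Lemma 11 gives both numbered claims.

For the last claim, take $\mathcal Q=\mathcal P$. Every sample from the support of $\mathcal D$ has $R_{\mathcal S}(\mathcal P)\le\varepsilon$, so (4) requires
$$1-\varepsilon\le\mathrm{kl}^{-1}\!\left(\varepsilon\,\middle|\,\frac{\Lambda+\ln\frac1\delta}m\right).$$
This is equivalent to $\Lambda\ge m\,\mathrm{kl}(\varepsilon\|1-\varepsilon)-\ln\frac1\delta$. ∎

### D Proof of Corollary 4

Signs take values in $\{-,0,+\}$.

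**Lemma 12.** *The prediction of a ReLU network with $U$ hidden units is determined by the signs of at most $4^U$ affine functions of its input.*

*Proof.* For each pattern in $\{0,1\}^U$, replace each ReLU by zero or by the identity, as the pattern prescribes. The $U$ pre-activations and the final score become affine. This gives $(U+1)2^U\le4^U$ functions. Their signs determine the true activation pattern one unit at a time, and then the sign of the score. ∎

*Proof of Corollary 4.* A family of $k$ affine functions on $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom ki\le(2k+1)^n$ sign vectors. If $N$ networks satisfy (1), then Lemma 12 and the two possible labels give
$$2^N\le2\,(3N4^U)^n.$$
Since $\log_2(3N)\le\frac N{2n}+\log_2(6n)$, it follows that
$$N\le2+4nU+2n\log_2(6n)\le5nU\log_2(6n).$$
Substituting into the upper bound of Appendix B gives the bound on the price. ∎

### E Proofs of Theorems 5 and 6

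Let $\rho\ge2$ be an integer and let $s=\rho^4$. For $i\in[n]$, and for $T\subseteq[n]$ with $|T|=s$, define
$$\mathbf x_i=\rho^2\mathbf e_i,\qquad\bar{\mathbf x}_T=\frac1s\sum_{i\in T}\mathbf x_i.$$
Then $\|\mathbf x_i\|=\rho^2$ and $\|\bar{\mathbf x}_T\|=1$.

**Lemma 13.** *For any $m,b,U,M$ and $\rho$, there is an $n$ with the following property. Consider any algorithm with $b$ random bits that maps $m$ points, each of the form $\mathbf 0$, $\mathbf x_i$ or $\bar{\mathbf x}_T$, to a ReLU network with at most $U$ hidden units.*

*There are pairs $(i_k,T_k)_{k\in[M]}$ such that, for every seed and every sample from $\{\mathbf 0\}\cup\{\mathbf x_{i_k},\bar{\mathbf x}_{T_k}:k\in[M]\}$, the output $h$ satisfies $h(\mathbf x_{i_k})=h(\bar{\mathbf x}_{T_k})$ for at least $M-m$ indices $k$.*

*Proof.* Say that $(i,T)$ defeats $h$ if $h(\mathbf x_i)=h(\bar{\mathbf x}_T)$. Define
$$g_1=2^b(2M+1)^m,\qquad n_k=s\,3^{g_k4^U},\qquad g_{k+1}=g_k\,s\,n_k^s,\qquad n=n_M.$$
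Let $\Omega_k$ be the set of pairs $(i,T)$ with $i\in T\subseteq[n_k]$ and $|T|=s$. It has at most $s\,n_k^s$ elements.

Consider at most $g_k$ networks. By Lemma 12, their predictions are determined by the signs of at most $g_k4^U$ affine functions. By the pigeonhole principle, there is a set $T\subseteq[n_k]$ of size $s$ such that all the $\mathbf x_i$ with $i\in T$ have the same sign vector. Their average $\bar{\mathbf x}_T$ has this sign vector too. So for any $i\in T$, the pair $(i,T)\in\Omega_k$ defeats all these networks.

Apply Lemma 10, taking for $W_k$ the set of outputs over all seeds and all samples formed from $\mathbf 0$ and the pairs other than the $k$-th. This set has at most $g_1$ elements. Any sample can be written using at most $m$ pairs, and each unused pair defeats the output. ∎

In both proofs below, labels are functions of the points, so Lemma 13 applies to algorithms that receive labeled samples. We set $M=\lceil m/\varepsilon\rceil$.

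*Proof of Theorem 5.* Label each $\mathbf x_i$ by $+1$, and label each $\bar{\mathbf x}_T$ and $\mathbf 0$ by $-1$. Let $w=\lceil\log_{3/2}(4M/\varepsilon)\rceil$, and choose $\rho\ge5$ with $(3w+1)/\rho^2\le\varepsilon/(4M)$. Take $n$ from Lemma 13.

Consider the network with score
$$c+\sum_{j=1}^wa_j\max\big(\langle\mathbf u_j,\mathbf x\rangle+t_j,\,0\big).$$
Under $\mathcal P$, its parameters are independent Gaussians of variance $\sigma^2$. The means are $\mathbf 0$ for $\mathbf u_j$, $-\sigma\rho$ for $t_j$ and $c$, and $2+\sigma\rho$ for $a_j$. We bound the error probability at each point in three steps.

- By Chebyshev's inequality, with probability at least $1-(w+1)/\rho^2$, we have $-2\sigma\rho<c<0$ and $a_j\ge2$ for all $j$. Call this event $E$.
- At $\bar{\mathbf x}_T$, each pre-activation has law $\mathcal N(-\sigma\rho,2\sigma^2)$. All units are inactive with probability at least $1-2w/\rho^2$. If $E$ also holds, the score is negative.
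- At $\mathbf x_i$, the pre-activations are independent with law $\mathcal N(-\sigma\rho,\sigma^2(\rho^4+1))$. Each exceeds $\sigma\rho$ with probability at least $\mathbb P[\mathcal N(0,1)>2/\rho]\ge\frac13$. If one of them does and $E$ holds, the score is positive.

Each of these points is therefore misclassified with probability at most
$$(2/3)^w+\frac{3w+1}{\rho^2}\le\frac\varepsilon{2M}.$$

Given the algorithm, take the pairs from Lemma 13. Let $\mathcal D$ choose a uniform pair, and then one of its two labeled points uniformly. A union bound over the at most $2M$ points gives the first claim.

Every output errs on one point in each of at least $M-m$ pairs. Its risk is thus at least $\frac{M-m}{2M}\ge\frac12-\varepsilon$. ∎

*Proof of Theorem 6.* Choose an integer $\rho\ge1/\varepsilon$, and take $n$ from Lemma 13 with $U=0$. We work in $\mathbb R^{1+n}$ with $\mathcal P=\mathcal N((\rho,\mathbf 0),\mathbf I)$. Label $(1,\mathbf x_i)$ by $-1$, and label $(1,\bar{\mathbf x}_T)$ and $(1,\mathbf 0)$ by $+1$.

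For a linear classifier $h$, the map $\mathbf x\mapsto h(1,\mathbf x)$ is a network with no hidden unit, so Lemma 13 provides $M$ pairs. Let $\mathcal D$ give mass $2p/M$ to each point of each pair, and mass $1-4p$ to $(1,\mathbf 0)$. Every output has risk at least $2p(M-m)/M\ge2p-\varepsilon$.

Under $\mathcal P$, the score at $(1,\mathbf x)$ has law $\mathcal N(\rho,1+\|\mathbf x\|^2)$. A positive point is misclassified with probability at most $2/\rho^2\le1/\rho$. A negative point is misclassified with probability at most
$$\mathbb P[\mathcal N(0,1)>-1/\rho]\le\frac12+\frac1\rho.$$
The negative points have total mass $2p$, so $R_{\mathcal D}(\mathcal P)\le p+1/\rho\le p+\varepsilon$. ∎

### F Proof of Theorem 7

**Upper bound.** Let $A$ minimize the empirical risk over the support of $\mathcal P$. Then $R_{\mathcal S}(A(\mathcal S))\le R_{\mathcal S}(\mathcal P)$, and the right-hand side has expectation $R_{\mathcal D}(\mathcal P)$. Hence
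$$\mathbb E\,R_{\mathcal D}(A(\mathcal S))-R_{\mathcal D}(\mathcal P)\le\mathbb E\big[R_{\mathcal D}(A(\mathcal S))-R_{\mathcal S}(A(\mathcal S))\big].$$
Let $\gamma>\gamma^*$ and $\eta>0$. By (6), the right-hand side is at most $\gamma+2\eta$ for all large $m$, uniformly in $\mathcal P$ and $\mathcal D$. So $\limsup_m\Delta_m\le\gamma^*$.

**Lower bound.** A prior with one atom shows that $\Delta_m\ge0$, so we may assume $\gamma^*>0$. Fix $0<\gamma'<\gamma<\gamma^*$ and $\varepsilon\in(0,1)$. Take $N$ from Lemma 11 with $b=0$.

There are arbitrarily large $\gamma$-shattered sets, and their thresholds lie in $[0,1]$. By the pigeonhole principle, some $\gamma$-shattered set of size $2^N$ has all its thresholds in an interval $[\tau,\tau+\gamma-\gamma']$. Index this set as $(z_T)_{T\subseteq[N]}$, and let $r=\tau+\frac\gamma2-\gamma'$. For each $a\in[N]$, shattering gives a hypothesis $h_a$ with
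$$\ell(h_a,z_T)\ge r+\gamma'\ \text{ if }a\in T,\qquad\ell(h_a,z_T)\le r\ \text{ if }a\notin T.$$
In particular, $0\le r\le1-\gamma'$.

Let $\mathcal P$ be uniform on $h_1,\dots,h_N$, and let $A$ be any algorithm with values in its support. Lemma 11 gives a distribution $\mathcal D$ on the examples $z_T$ with $|T|\le\varepsilon N$ such that, on every sample from its support,
$$R_{\mathcal D}(A(\mathcal S))\ge(1-\varepsilon)(r+\gamma')\ge r+\gamma'-\varepsilon.$$
On the other hand, $R_{\mathcal D}(\mathcal P)\le r+\varepsilon$. Hence $\Delta_m\ge\gamma'-2\varepsilon$. Letting $\varepsilon\to0$ and $\gamma'\to\gamma^*$ gives $\Delta_m\ge\gamma^*$. ∎
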